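# Alternating the Players: Beyond the Square-Root Rate for Differential Games with Finite or Separated Controls

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the computation of the value of a zero-sum differential game on the $d$-dimensional torus, with uncontrolled and possibly degenerate noise. The controls are separated or finite in number. The data are Lipschitz, with an extra smoothness condition when there is noise, and the discounted value is assumed Lipschitz. A monotone long-step scheme, which substitutes the two players' updates successively, is shown to have error $O(\delta^{2/3})$ on a mesh of size $\delta$. The classical exponent is $1/2$. With finite control sets and no noise, accuracy $\varepsilon$ costs $O(\varepsilon^{-3d/2-1})$ operations in place of $O(\varepsilon^{-2d-2})$. In that case, for $d\ge2$, the usual $N$-state Markov chain game on a mesh $h$ is solved to within its $O(h^{1/2})$ discretization bound in $O(N)$ operations. By contrast, the Gauss-Seidel procedure started from a constant can need order $N/h$ updates in every ordering of the states. Optional stopping is included, as is the ergodic cost when its equation has a Hölder solution.

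**Key words.** Differential games, Markov games, Isaacs equation, Gauss-Seidel procedure, rate of convergence

## I. Introduction

Consider the system

$$dX=[b_1(X,u)+b_2(X,v)]\,dt+\sigma(X)\,dW,\qquad X\in\mathbb R^d. \tag{1.1}$$

Player 1 selects $u\in U$ and minimizes, and player 2 selects $v\in V$ and maximizes. The cost rate is $k_1(x,u)+k_2(x,v)$ and the discount rate is $\beta$. Player $i$ may stop the game at cost $g_i(x)$, where $g_2\le g_1$. If a player cannot stop, set $g_1=+\infty$ or $g_2=-\infty$ and ignore the conditions on that function. The Hamiltonian is

$$H(x,p)=\min_u[b_1(x,u)\cdot p+k_1(x,u)]+\max_v[b_2(x,v)\cdot p+k_2(x,v)]. \tag{1.2}$$

Controls that enter in this way are called *separated*. Section II shows that every game with finite control sets can be put in this form.

The sets $U,V$ are compact. The data are continuous, have period one in each coordinate, and are Lipschitz in $x$ uniformly in the controls. The matrix $a=\sigma\sigma'$ may be degenerate or zero. Let $S^x_t$ solve $dS=\sigma(S)dW$ with $S_0=x$. We always assume that, for some constant $K$,

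$$|E\phi(S^x_t)-\phi(x)|\le Kt \tag{1.3}$$

whenever $\phi$ is one of the $g_i$, or one of the $b_i,k_i$ with the control fixed. This is automatic if $\sigma=0$. It follows from Itô's formula if these functions have uniformly Lipschitz gradients.

The value $w$ is characterized by the Isaacs equation

$$\beta w=H(x,Dw)+\tfrac12\operatorname{tr}(aD^2w); \tag{1.4}$$

see [5], [10]. More precisely, $w$ is continuous and periodic with $g_2\le w\le g_1$. It is a viscosity supersolution of (1.4) where $w<g_1$ and a subsolution where $w>g_2$. We suppose that

$$|w(x)-w(y)|\le K|x-y|^\alpha\quad\text{for some }\alpha\in(0,1]. \tag{1.5}$$

It is standard that (1.5) holds for some $\alpha$ whenever $\beta>0$, and for $\alpha=1$ when $\beta$ is large relative to the Lipschitz constants of the dynamics. Constants in $O(\cdot)$ depend on the game and on $d$, but not on the discretization. For the rest of this section, $\alpha=1$.

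The usual numerical method replaces (1.1) by a nearest-neighbor Markov chain on a mesh of size $h$ [17], [19]. Kushner [18] proved that the Gauss-Seidel procedure converges for the resulting discounted games. He suggested ordering the states as one would for a control problem.

Without noise, the error of such monotone schemes is $O(h^{1/2})$ [6], [22], and value iteration takes about $1/h$ sweeps. The cost of accuracy $\varepsilon$ is therefore $O(\varepsilon^{-2d-2})$. For deterministic control problems, alternating sweeps from a large initial vector are often much faster than this [2]. Sweeping methods for nonconvex Hamiltonians are studied in [14]. The narrow band method of [20] has quasi-linear complexity for eikonal equations, where a front can be followed, and is tested on a pursuit-evasion game. Semi-Lagrangian estimates for games are in [21], and estimates for special degenerate second-order Isaacs equations are in [13]. We know of no earlier bound with exponent above $1/2$ in the mesh size for the present class of games with a merely Lipschitz value.

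Section II first shows that reordering the states cannot remove the factor $1/h$ for games. We then apply successive substitution to the *players*, and let each take a step much longer than the mesh. This gives order $2/3$, for separated or finite controls. For finite control sets, the cost of accuracy $\varepsilon$ is as follows.

| Noise | Operations |
|---|---|
| none | $O(\varepsilon^{-3d/2-1})$ |
| constant $\sigma$ | $O(\varepsilon^{-3d/2-1}\log\varepsilon^{-1})$ |
| Lipschitz $\sigma(x)$, randomized algorithm | $O(\varepsilon^{-3d/2-4}\log\varepsilon^{-1})$ |

Section III treats the ergodic cost.

Several ingredients are old. In a deterministic game with separated controls, little is lost by copying a control with a delay. This argument goes back to Fleming [8] and Friedman [11]; see [12] for a stepwise minimax algorithm with error estimates. Following an auxiliary "guide" trajectory is due to Krasovskii and Subbotin [16]. Product formulas for Hamilton-Jacobi equations are in [23], and long steps with interpolation are the basis of semi-Lagrangian methods [3], [7]. We convert relaxed controls to ordinary ones by a form of the Shapley-Folkman argument [24]. The contribution here is the comparison function (2.7). It controls delay, lack of convexity, interpolation and degenerate noise together, with a total error of first order in the time step.

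## II. The Discounted Cost Problem and Extensions

**Ordering the states.** Let $\beta>0$ and $\sigma=0$, with no stopping. Write $b=b_1+b_2$ and $k=k_1+k_2$, and let $e_i$ be the coordinate vectors. The upwind chain has $N=h^{-d}$ states, and the update at state $x$ is

$$C(x)\leftarrow\min_u\max_v\frac{hk+\sum_i\left[(b\cdot e_i)^+C(x+he_i)+(b\cdot e_i)^-C(x-he_i)\right]}{\beta h+\sum_i|b\cdot e_i|}. \tag{2.1}$$

Let $C^h$ denote the fixed point. Shortest path iterations are known to be slow when started from below [1]. In a game, every constant can be on the slow side for one of the players.

**Theorem 2.1.** *For each $d\ge2$ there is a game with $\sigma=0$, two controls per player and a smooth value, with the following property. Let $1/h\ge12$ be even and start from any constant vector. Then every sequence of updates* (2.1) *that brings the maximum error to $1/4$ or less has length at least $N/(32h)$.*

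**Proof.** Let $f(x)=\sin(2\pi x\cdot e_2)$, $\beta=1$ and $U=V=\{-1,1\}$. Take $b_1=f^+ue_1$, $b_2=f^-ve_1$ and $k=f$. Then $w=C^h=f$.

Suppose that the initial constant is nonpositive. At least $N/4$ states have $f\ge1/2$. Divide them into disjoint pairs $\{x,x+he_1\}$. For a given pair, let $m$ be the largest of zero and its two current values. Player 1 can move from either member to the other, so an update of either gives at most
$$\frac{hf+fm}{h+f}\le m+h.$$
Initially $m=0$, and at the end $m\ge1/4$. Each of the at least $N/8$ pairs thus needs $1/(4h)$ updates. For a nonnegative constant, argue in the same way with player 2 on $\{f\le-1/2\}$. ■

**The alternating procedure.** Choose a time step and a mesh size
$$\tau=4^{-j},\qquad \delta=8^{-j}=\tau^{3/2},$$
with $\beta\tau\le1/2$, and set $\rho=e^{-\beta\tau}$. To *round* $y\in\mathbb R^d$ means to replace it by a random corner of its cell in $\delta\mathbb Z^d$, using the multilinear weights as probabilities. The rounding error has mean zero and size $O(\delta)$. For a periodic mesh function $F$, let $F[y]$ be its expectation at the rounded point. This is just multilinear interpolation.

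The noise moves a mesh point $z$ to a random mesh point $Z(z)$. It is a function of $W$ on $[0,\tau]$ and of independent auxiliary variables, and the law of $Z(z)-z$ is periodic in $z$. We require that

$$E[Z(z)-S^z_\tau]=0,\qquad E|Z(z)-S^z_\tau|^2=O(\tau^3). \tag{2.2}$$

If $\sigma=0$, take $Z(z)=z$. In general, take $1/\tau$ Euler steps of length $\tau^2$ for $dS=\sigma(S)dW$ and round the endpoint. The Euler integrand differs from $\sigma(S^z_s)$ by $O(\tau)$ in $L^2$, so (2.2) follows from the Itô isometry.

One sweep consists of three successive substitutions over the mesh:

$$\begin{aligned}
F_1(x)&=\rho\,EF(Z(x)),\\
F_2(x)&=\max_v\{F_1[x+\tau b_2(x,v)]+\tau k_2(x,v)\},\\
F_3(x)&=\min_u\{F_2[x+\tau b_1(x,u)]+\tau k_1(x,u)\}.
\end{aligned} \tag{2.3}$$

Define $T_0F=F_3$ and $TF=\max\{g_2,\min\{g_1,T_0F\}\}$. Both maps are monotone and are contractions with factor $\rho$ in the maximum norm. Each line of (2.3) involves at most one player, so no matrix games need be solved.

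**Theorem 2.2.** *Let $\beta>0$ and assume* (1.2), (1.3), (1.5) *and* (2.2). *Then the fixed point $\bar F$ of $T$ satisfies*

$$\sup_x|\bar F[x]-w(x)|=O(\tau^\alpha)=O(\delta^{2\alpha/3}). \tag{2.4}$$

The proof uses two lemmas, which also hold for $\beta=0$.

**Lemma 2.3.** *There is a constant $c$ such that $\tilde w=\min\{w,g_1-c\tau\}$ has the following property. For each $y$ and each constant control $v$, there is a control $u_s$, adapted to $W$, for which the solution $Y$ of* (1.1) *with $Y_0=y$ satisfies*

$$E\Big[\int_0^\tau\big(k_1(Y_s,u_s)+k_2(Y_s,v)\big)ds+\rho\,\tilde w(Y_\tau)\Big]\le w(y)+O(\tau^2). \tag{2.5}$$

**Proof.** Let $H^v\le H$ be the Hamiltonian with $v$ fixed, and set
$$z(t,x)=\min\{w(x),\,g_1(x)-c(\tau-t)\}.$$
We claim that $z$ is a viscosity supersolution of

$$z_t+\beta z=H^v(x,Dz)+\tfrac12\operatorname{tr}(aD^2z),\qquad 0<t<\tau. \tag{2.6}$$

Let a smooth $\psi$ touch $z$ from below at $(t,x)$. If $z=w$ there, then $w(x)<g_1(x)$, and $\psi$ touches $w$ from below with $\psi_t=0$. The inequality then follows from (1.4). Otherwise $\psi$ touches the second function. In that case $\psi_t=c$, the gradient $D\psi$ is bounded by the Lipschitz constant of $g_1$, and (1.3) gives $\frac12\operatorname{tr}(aD^2\psi)\le K$. Since $\beta\tau\le1/2$, the inequality holds for large $c$.

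Equation (2.6) is the Bellman equation of a one-player problem with bounded Lipschitz coefficients. The value of that problem, with horizon $t$ and continuous terminal cost $\tilde w$, lies below every continuous periodic supersolution that equals $\tilde w$ at $t=0$; see [9, Chapter V] and [5]. We have $z(0,\cdot)=\tilde w$ and $z(\tau,\cdot)=w$. Take a $\tau^2$-optimal control for horizon $\tau$. Dropping the discount inside the integral changes the cost by $O(\tau^2)$. ■

**Lemma 2.4.** *There are periodic functions $\Psi^\pm=w+O(\tau^\alpha)$, not depending on the choice of $Z$, such that at each mesh point*

$$\begin{aligned}
&\Psi^+\ge g_1-O(\tau^\alpha)\quad\text{or}\quad T_0\Psi^+\le\Psi^++O(\tau^{1+\alpha}),\\
&\Psi^-\le g_2+O(\tau^\alpha)\quad\text{or}\quad T_0\Psi^-\ge\Psi^--O(\tau^{1+\alpha}).
\end{aligned}$$

**Proof.** We prove the first line for either order of the two players in (2.3). The second line then follows by changing the signs of all costs and exchanging the players.

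The idea is that player 1 follows a continuous-time guide at $y$. He records in a measure $\mu$ the controls that the guide has used and that he has not yet played. For a measure $\mu$ on $U$, write $\phi(x,\mu)=\int\phi(x,u)\mu(du)$. Define

$$\Psi^+(x)=\min_{y,\mu}\Big\{\tilde w(y)+\tau k_1(x,\mu)+\frac{|x+\tau b_1(x,\mu)-y|^2}{\tau^{2-\alpha}}\Big\}, \tag{2.7}$$

where $y\in\mathbb R^d$ and $\mu$ is a nonnegative measure of total mass $d+2$. The vectors $(b_1,k_1)(x,\mu)$ form a compact set, so the minimum is attained.

*Size of the minimizer.* Fix $x$ and a minimizer $(y,\mu)$, and put $D=x+\tau b_1(x,\mu)-y$. The function $\tilde w=w+O(\tau)$ is $\alpha$-Hölder, uniformly in $\tau$. Comparing $y$ with $y+D$ in (2.7) gives $|D|^2\tau^{\alpha-2}=O(|D|^\alpha)$. Hence

$$|D|=O(\tau),\qquad |y-x|=O(\tau),\qquad \Psi^+(x)=\tilde w(y)+O(\tau^\alpha)=w(x)+O(\tau^\alpha). \tag{2.8}$$

If $\tilde w(y)<w(y)$, then $\tilde w(y)=g_1(y)-c\tau$, and the first alternative holds. From now on, let $x$ be a mesh point with $\tilde w(y)=w(y)$.

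*The move of player 1.* The measure $\mu$ enters (2.7) only through a vector in $\mathbb R^{d+1}$. By Carathéodory's theorem, we may suppose that it has at most $d+2$ atoms. One of these, say $u$, has mass at least one. Let $\nu\ge0$ be $\mu$ with a unit mass at $u$ removed.

Let player 1 use $u$ at his turn. Let player 2 use a control $v$ that attains the maximum in (2.3), for $F=\Psi^+$, at the point where he acts. Denote by $x^1,x^2$ the points at which players 1 and 2 act, and by $z$ the mesh point after both moves. All three are within $O(\tau)$ of $x$. These points and $v$ take finitely many values, are independent of $W$, and will be regarded as known at time zero. With $X=Z(z)$,

$$T_0\Psi^+(x)\le E\big[\tau k_1(x^1,u)+\tau k_2(x^2,v)+\rho\Psi^+(X)\big]. \tag{2.9}$$

Also,

$$X-x=\tau b_1(x^1,u)+\tau b_2(x^2,v)+\int_0^\tau\sigma(S^z_s)dW_s+\xi. \tag{2.10}$$

Here $\xi$ is the sum of two rounding errors and the error in (2.2). Thus $E\xi=0$ and $E|\xi|^2=O(\tau^3)$.

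*The move of the guide.* For each possible value of $v$, take $u_s$ and $Y$ from Lemma 2.3, with the same $W$. Let $\mu'$ be $\nu$ plus the occupation measure of $u_s$ on $[0,\tau]$, normalized to have mass one. Then $\mu'$ has mass $d+2$. With $D'=X+\tau b_1(X,\mu')-Y_\tau$, definition (2.7) gives

$$\Psi^+(X)\le\tilde w(Y_\tau)+\tau k_1(X,\mu')+|D'|^2\tau^{\alpha-2}. \tag{2.11}$$

*Comparison of the two moves.* Write $S_s=S^x_s$, and let $\|\cdot\|$ be the $L^2$ norm. The drifts are bounded, $\sigma$ is Lipschitz, and the starting points differ by $O(\tau)$. Hence, for $s\le\tau$,

$$\|Y_s-S_s\|+\|S^z_s-S_s\|+\|X-S_\tau\|=O(\tau). \tag{2.12}$$

For $\phi=b$ or $\phi=k$, define

$$\begin{aligned}
R_\phi={}&\tau\phi_1(x^1,u)+\tau\phi_2(x^2,v)+\tau\phi_1(X,\mu')-\tau\phi_1(x,\mu)\\
&-\int_0^\tau[\phi_1(Y_s,u_s)+\phi_2(Y_s,v)]\,ds.
\end{aligned}$$

By the definitions of $\nu$ and $\mu'$, the terms pair off with equal controls:

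$$\begin{aligned}
R_\phi={}&\tau[\phi_1(x^1,u)-\phi_1(x,u)]+\tau[\phi_1(X,\nu)-\phi_1(x,\nu)]\\
&+\int_0^\tau[\phi_1(X,u_s)-\phi_1(Y_s,u_s)]\,ds+\int_0^\tau[\phi_2(x^2,v)-\phi_2(Y_s,v)]\,ds.
\end{aligned}$$

Replace $X$ by $S_\tau$, $Y_s$ by $S_s$, and $x^1,x^2$ by $S_0=x$. By (2.12), each bracket changes by $O(\tau)$ in $L^2$. Each then has the form
$$\pm[\phi_i(S_t,\theta)-\phi_i(S_r,\theta)],\qquad r\le t\le\tau,$$
where the control or measure $\theta$ is known at time $r$. Such a difference has norm $O(\tau^{1/2})$. By the Markov property and (1.3), its mean is $O(\tau)$. Consequently

$$|ER_\phi|=O(\tau^2),\qquad \|R_\phi\|=O(\tau^{3/2}). \tag{2.13}$$

By (2.10),
$$D'-D=R_b+\xi+\int_0^\tau[\sigma(S^z_s)-\sigma(Y_s)]\,dW_s.$$
The integral has mean zero and, by (2.12), norm $O(\tau^{3/2})$. Since $D$ is not random and $|D|=O(\tau)$,

$$E|D'|^2=|D|^2+2D\cdot E(D'-D)+E|D'-D|^2\le|D|^2+O(\tau^3). \tag{2.14}$$

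*Conclusion.* Insert (2.11) into (2.9). Use $\rho\le1$, $1-\rho=O(\tau)$, (2.14), and (2.13) with $\phi=k$. This gives

$$\begin{aligned}
T_0\Psi^+(x)\le{}&E\Big[\int_0^\tau\big(k_1(Y_s,u_s)+k_2(Y_s,v)\big)ds+\rho\tilde w(Y_\tau)\Big]\\
&+\tau k_1(x,\mu)+|D|^2\tau^{\alpha-2}+O(\tau^{1+\alpha}).
\end{aligned}$$

By (2.5) and $w(y)=\tilde w(y)$, the right side is at most $\Psi^+(x)+O(\tau^{1+\alpha})$. ■

**Proof of Theorem 2.2.** Let $F=\Psi^++M\tau^\alpha$, where $M$ is a large constant. Then $F\ge w\ge g_2$. Where the first alternative of Lemma 2.4 holds, $F\ge g_1$. Where the second holds, $1-\rho\ge\beta\tau/2$ gives
$$T_0F\le F+O(\tau^{1+\alpha})-(1-\rho)M\tau^\alpha\le F.$$
Thus $TF\le F$, and monotonicity yields $\bar F\le F$. In the same way, $\bar F\ge\Psi^--M\tau^\alpha$. Interpolation between mesh points adds an error $O(\delta^\alpha)$. ■

**The amount of computation.** We count as one operation an arithmetic operation on reals, an evaluation of the data or of a standard special function, or the drawing of a normal or uniform variable.

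**Theorem 2.5.** *Let $\beta>0$, let $U$ and $V$ be finite, and assume* (1.2), (1.3) *and* (1.5). *Then $w$ can be computed with uniform error $O(\tau^\alpha)$ in*

(a) *$O(\tau^{-3d/2-1})$ operations if $\sigma=0$;*

(b) *$O(\tau^{-3d/2-1}\log\tau^{-1})$ operations if $\sigma$ is constant;*

(c) *$O(\tau^{-3d/2-4}\log\tau^{-1})$ operations in general, with probability at least $1-\tau$.*

*For compact control sets, the same counts hold if each optimization in* (2.3) *is counted as one operation.*

**Proof.** We refine the mesh successively, as in [4]. Start with $F=0$ at the first level $\tau_l=4^{-l}$ for which $\beta\tau_l\le1/2$. At each level, apply $T$ a total of $\lceil3/(\beta\tau_l)\rceil$ times, and then interpolate to the next mesh. Stop at $\tau_l=\tau$.

Let $\eta_l$ be the uniform error after level $l$. By contraction and Theorem 2.2,
$$\eta_l\le\eta_{l-1}/8+O(\tau_l^\alpha).$$
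Since $\tau_{l-1}^\alpha\le4\tau_l^\alpha$, we get $\eta_l=O(\tau_l^\alpha)$. Level $l$ has $\tau_l^{-3d/2}$ states, and the work over the levels is a geometric sum. This proves (a).

For (b), use the following $Z$ at each level. Truncate each component of $W_\tau$ to $[-1,1]$ and round it to $\delta\mathbb Z$. Multiply it by the corresponding column of $\sigma$ and round that vector to the mesh. Add the resulting vectors to $z$. The truncation errors are symmetric, with mean square at most the sixth moment $15\tau^3$, so (2.2) holds. The vectors are independent. Each takes $O(1/\delta)$ values, with probabilities given by the normal density and distribution function. The first line of (2.3) is therefore a periodic convolution, and can be applied by the fast Fourier transform.

For (c), use the Euler construction of $Z$. At level $l$, draw
$$J=\lceil M\tau_l^{-3}\log\tau^{-1}\rceil$$
independent copies of $Z(z)$ for each state $z$. Use their empirical law in every sweep at that level. Drawing the samples and carrying out the sweeps each cost $O(J/\tau_l)$ per state, which gives the stated count.

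As in sampled dynamic programming [15], the empirical law need only be accurate on functions fixed in advance. Here these are $\Psi^\pm$. Since $\sigma$ is bounded, $|Z(z)-z|/\sqrt{\tau_l}$ has uniformly sub-Gaussian tails. Lemma 2.4 and (1.5) give
$$|\Psi^\pm(Z(z))-\Psi^\pm(z)|=O(\tau_l^{\alpha/2})\big(1+|Z(z)-z|/\sqrt{\tau_l}\big).$$
An empirical mean of $\Psi^\pm$ therefore errs by more than $\tau_l^{1+\alpha}$ with probability at most $2\exp(-cJ\tau_l^{2+\alpha})$, for some $c>0$. For large $M$, the sum of these probabilities over states, signs and levels is at most $\tau$.

Outside that event, Lemma 2.4 holds for the sampled operators. They are still monotone contractions with factor $\rho$, so the proof of Theorem 2.2 and the recursion for $\eta_l$ apply unchanged. ■

**Controls that are not separated.** The proofs use the game only through its Hamiltonian. Let $U,V$ be finite, and let $b(x,u,v)$ and $k(x,u,v)$ be any coefficients that are Lipschitz, periodic and satisfy (1.3). Put $\ell_{uv}=b(x,u,v)\cdot p+k(x,u,v)$ and $M_u=\max_v\ell_{uv}$. The identity
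$$\min_uM_u=\min_u\Big(-\sum_{u'\ne u}M_{u'}\Big)+\sum_uM_u$$
can be written as

$$\min_u\max_v\ell_{uv}=\min_{u,\pi}\Big(-\sum_{u'\ne u}\ell_{u'\pi(u')}\Big)+\max_\pi\sum_u\ell_{u\pi(u)}, \tag{2.15}$$

where $\pi$ ranges over the maps from $U$ to $V$. This has the form (1.2), with finite control sets and coefficients of the same regularity. Theorems 2.2 and 2.5 therefore hold for the upper value, when (2.3) is applied to (2.15). The lower value is treated in the same way, and no Isaacs condition is needed. The constant in the operation count can be exponential in the number of controls.

Theorem 2.2 also covers any twice continuously differentiable periodic $H$, when $\sigma=0$ and $w$ has Lipschitz constant $L$. Only $|p|\le L$ matters. On that ball, $H-\kappa|p|^2$ is concave in $p$ for large $\kappa$, and so is the minimum of its tangent planes. Likewise $\kappa|p|^2$ is the maximum of its tangent planes. This is a representation (1.2) with coefficients that are Lipschitz in $x$.

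**Corollary 2.6.** *Let $d\ge2$, $\beta>0$ and $\sigma=0$, with no stopping. Let the control sets be finite, separated or not, and let $w$ be Lipschitz. Then the fixed point $C^h$ of* (2.1) *can be computed with error $O(h^{1/2})$ in $O(N)$ operations.*

**Proof.** We recall the classical estimate $C^h=w+O(h^{1/2})$ of [6], [22]. Put $\eta=h^{1/2}$ and
$$w_\eta(x)=\min_y\{w(y)+|x-y|^2/(2\eta)\}.$$
At a minimizer, $p=(x-y)/\eta$ is bounded. The supersolution property gives $\beta w_\eta(x)\ge H(x,p)-O(\eta)$, and the definition gives
$$w_\eta(x\pm he_i)\le w_\eta(x)\pm hp\cdot e_i+h^2/(2\eta).$$
Hence (2.1) does not increase $w_\eta+Mh^{1/2}$ for large $M$, and $C^h\le w+Mh^{1/2}$. The lower bound is symmetric.

Now use Theorem 2.5(a) with $\tau$ of order $h^{1/2}$, and interpolate to the $N$ states. The work is $O(h^{-3d/4-1/2})+O(N)$, which is $O(N)$ for $d\ge2$. ■

**The choice of time step.** No other relation between $\tau$ and $\delta$ improves the order of (2.3).

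**Theorem 2.7.** *There is a game with $d=2$, $\sigma=0$, finite separated controls and Lipschitz value, for which the error of the fixed point of* (2.3) *is at least $c\delta^{2/3}$ for all small $\tau$ and $\delta$, with a constant $c>0$.*

**Proof.** Let $\beta=1$, $U=V=\{-1,1\}$ and $s=1+2\operatorname{dist}(x\cdot e_2,\mathbb Z)$. Take $b_1=sue_1$, $b_2=sve_1$, $k_1=\operatorname{dist}(x\cdot e_1,\mathbb Z)$ and $k_2=0$. Then $H=w=k_1$. Start the discrete game where $x\cdot e_1=0$, so that $w=0$. Below, $c$ denotes various positive constants.

Suppose that player 2 always replies $v=-u$. The first coordinate then has independent symmetric increments in $\{0,\pm\delta\}$. They are nonzero with probability $2p(1-p)$, where $p$ is the fractional part of $\tau s/\delta$. As the row varies, $\tau s/\delta$ runs through $[\tau/\delta,2\tau/\delta]$ in steps of $2\tau$. So we can choose a row with $p(1-p)\ge c\min\{1,\tau/\delta\}$.

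After $n\in[1/\tau,2/\tau]$ steps, the variance $m$ of the walk satisfies
$$c\min\{\delta^2/\tau,\delta\}\le m\le8\delta,$$
and its fourth moment is at most $3m^2+\delta^2m\le4m^2$. The Paley-Zygmund and Chebyshev inequalities give $Ek_1\ge c\sqrt m$ at each such step. These steps carry a discounted weight bounded away from zero. This proves the claim when $\tau\le\delta^{2/3}$.

If $\tau>\delta^{2/3}$, let player 2 reply $v=u$ once and $v=-u$ afterwards. The first step has length between $\tau$ and $1/4$. At each of the same times $n$, with probability at least $1/2-O(\delta)$, the later walk has added an outward displacement in $[0,1/4]$. The cost is therefore at least $c\tau$. ■

## III. The Ergodic Cost Problem

Now let $\beta=0$ and $\rho=1$, with no stopping. Suppose that a constant $\bar\gamma$ and a periodic function $w$ satisfying (1.5) solve

$$\bar\gamma=H(x,Dw)+\tfrac12\operatorname{tr}(aD^2w) \tag{3.1}$$

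in the viscosity sense. Then $\bar\gamma$ is the value per unit time.

Successive substitution over the *states* needs care here, because it changes the time that a sweep represents. For example, take two states, unit costs, and all transition probabilities equal to $1/2$. With $j_0=1$, the reference component in [18, (3.8)] tends to $4/3$, although the average cost is $1$. A sweep of (2.3) represents the time $\tau$ at every state, so this difficulty does not arise.

**Theorem 3.1.** *Assume* (1.3), (2.2), *and* (3.1) *with $w$ satisfying* (1.5). *Let the controls be separated, or finite and rewritten by* (2.15). *Then $F^n=T_0^n0$ satisfies*

$$\max_x\Big|\frac{F^n(x)}{n\tau}-\bar\gamma\Big|=O\Big(\tau^\alpha+\frac1{n\tau}\Big). \tag{3.2}$$

*Hence $\bar\gamma$ is obtained with error $O(\tau^\alpha)$ in $\tau^{-\alpha}$ times the operation counts of Theorem* 2.5, *under the same conventions.*

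**Proof.** Replacing $k_1$ by $k_1-\bar\gamma$ turns (3.1) into (1.4) and subtracts $\tau\bar\gamma$ from $T_0$. Lemma 2.4 then gives
$$T_0\Psi^+\le\Psi^++\tau\bar\gamma+O(\tau^{1+\alpha}),\qquad T_0\Psi^-\ge\Psi^-+\tau\bar\gamma-O(\tau^{1+\alpha}).$$
For some constant $M$, we have $\Psi^--M\le0\le\Psi^++M$. The map $T_0$ is monotone and commutes with the addition of constants. Iterating yields
$$|F^n-n\tau\bar\gamma|=O(1+n\tau^{1+\alpha}),$$
which is (3.2). Take $n=\lceil\tau^{-1-\alpha}\rceil$, and carry out the noise step as in the proof of Theorem 2.5. ■

With finite controls, no noise and Lipschitz $w$, accuracy $\varepsilon$ costs $O(\varepsilon^{-3d/2-2})$ operations. The same averaging on the nearest-neighbor chain, with mesh $\varepsilon^2$ and horizon $1/\varepsilon$, costs order $\varepsilon^{-2d-3}$.

## IV. Conclusions

For the upwind chain of a differential game, the Gauss-Seidel procedure from a constant start can need order $1/h$ updates per state, however the states are ordered. Alternating the players, with long steps, improves both the accuracy and the cost. For periodic games with separated or finite controls, uncontrolled noise, condition (1.3) and a Lipschitz value, the order in the mesh size is $2/3$.

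Corollary 2.6 solves the upwind game only to within its discretization bound, not to arbitrary precision. Controlled noise, boundaries, and general nonseparated games with a continuum of controls are not covered. The exponent $2/3$ is sharp for this procedure, but we do not know whether the operation counts are optimal among all algorithms.
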